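# L² density estimation under linear constraints: how often does the projection exist?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper concerns the $L^2$ projection of a function on the probability densities that satisfy finitely many linear constraints. Musso and Oudjane express it as a positive part, provided that a system of equations for the multipliers has a solution. We determine how often this happens. There may be any number of constraint functions, of any sign and not necessarily in $L^2$. We assume that they are jointly bounded only on sets of finite measure.

For a fixed function, either the projection exists for almost no constraint values, or an exact formula gives the volume of the values for which it fails to exist. For a kernel estimate constrained at the true values, under local regularity and bandwidth assumptions, we give geometric conditions under which the probability of failure tends to 0 or to 1. For a compactly supported density, under further conditions on the bias, the negative part and the boundary multipliers, its limit is the Gaussian measure of an explicit cone.

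## 1. INTRODUCTION

A kernel estimate $f$ can take negative values, and it ignores known moments or quantiles. Musso and Oudjane [1] correct both defects by projecting $f$ on the densities $g$ such that $\int gf_i=d_i$ for $i=1,\dots,n$. The case without these constraints is treated in [2, 3]. Assuming that the constraint set is closed, Proposition 3.2 of [1] identifies the projection as $(f-a-\sum\beta_if_i)^+$ whenever a function of this form satisfies the constraints. Proposition 3.3 of [1] decides when this is so, for one non-negative constraint besides the total mass and for multipliers of prescribed sign.

The duality behind this formula is well understood; see [4, 5] for continuous constraints. For arbitrary measurable constraints, Csiszár and Matúš [6] show that a minimizer exists exactly when the function given by the dual solution has the required moments. For the Boltzmann entropy, Junk [7] and Hauck, Levermore and Tits [8] describe the moments without a minimizer as a union of cones. For polynomial moments, and under additional assumptions, [8] shows that this set is negligible. These results give neither the size of the set in general nor the behaviour of an estimate at a given $d$.

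We prove two results, under assumption (A) of Section 2.2.

- Theorem 3.4 gives the exact volume of the set of $d$ without a projection, when a cone determined by the constraints has interior points. It holds for every $f\in L^2$, with the total mass fixed at 1, and needs no regularity of the $f_i$.
- Theorem 3.6 gives the asymptotic probability that a kernel estimate has no projection at the true $d$, under assumptions (K1) and (K2) of Section 3.3. Its first two parts allow signed kernels and the usual bandwidths. The third, which gives limits other than 0 and 1, needs the further conditions stated there.

The second result does not follow from a statement about almost every $d$, since $d$ is fixed and the exceptional set moves with the sample. To my knowledge both results are new.

## 2. GENERAL FRAMEWORK

### 2.1 Motivation

The constraints considered in [1] lead to three different behaviours of a kernel estimate. The precise assumptions are in Section 4.

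- **Known mean on $\mathbb R^s$.** The probability that the projection exists tends to 0.
- **Known mean and covariance on $\mathbb R^s$, possibly with quantiles.** It tends to 1.
- **Known mean and variance of positive data.** For suitable compactly supported densities, the probability of failure tends to $\frac14+\frac1{2\pi}\arcsin\rho$, where $\rho$ is an explicit correlation.

### 2.2 General formulation

The support constraint is a Borel set $\mathcal X\subset\mathbb R^s$, and integrals in $x$ are taken over $\mathcal X$. Lebesgue measure is written $|\cdot|$. Let $\varphi=(f_1,\dots,f_n)$ be Borel, with $1,f_1,\dots,f_n$ linearly independent modulo null sets. We assume throughout:

**(A)** For every $R$, the set $\mathcal X_R=\{x\in\mathcal X:|\varphi(x)|\le R\}$ has finite measure.

This holds if $|\mathcal X|<\infty$, or if the mean vector or the second moment is among the constraints. Put
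$$S(d)=\Big\{g\in L^2:\ g\ge0,\ \int g=1,\ \int g|\varphi|<\infty,\ \int g\varphi=d\Big\}.$$
We do not assume that $S(d)$ is closed. Let $D$ be the interior of $\{d:S(d)\ne\emptyset\}$.

Fix $f\in L^2$. For $\alpha=(a,\beta)\in\mathbb R\times\mathbb R^n$, write $\ell_\alpha=a+\beta\cdot\varphi$ and $g_\alpha=(f-\ell_\alpha)^+$. Call $\alpha$ *admissible* if $\int g_\alpha(1+|\varphi|)<\infty$. The hypothesis of [1] is that some admissible $\alpha$ solves
$$\int g_\alpha=1,\qquad \int g_\alpha\varphi=d. \tag{1}$$

Let $B$ be the set of $\beta$ for which some admissible $(a,\beta)$ has $\int g_{a,\beta}=1$. This value $a=a(\beta)$ is unique. We write $g^\beta=g_{a(\beta),\beta}$ and $M(\beta)=\int g^\beta\varphi$.

The constraint functions alone determine the closed convex cone
$$C=\overline{\{\beta:(\beta\cdot\varphi)^-\in L^2\}}.$$
Let $P$ be the Euclidean projection on $C$, and $N_C(\beta)$ the outer normal cone at $\beta$. Following Robinson's construction of normal maps [9], set
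$$T(y)=M(Py)-(y-Py),\qquad y\in Y:=P^{-1}(B).$$

The deterministic results below hold with any total mass $c>0$ in place of 1, and we then write $a_c,M_c,T_c$. Images of Borel sets under our maps are analytic, hence universally measurable.

## 3. CHARACTERIZATION OF EXISTENCE

The first subsection shows that, when $C$ has interior points, the values of $d$ without a projection are those in $T(Y\setminus C)$. It adapts arguments of [6, 7, 8], and proofs are included for completeness. The second subsection computes the volume of this set. The third treats kernel estimates.

### 3.1 The dual problem

Let $K(\alpha)=\frac12\int g_\alpha^2$ and $Q_d(\alpha)=K(\alpha)+a+\beta\cdot d$. Since $|g_\alpha-\ell_\alpha^-|\le|f|$, the domain of $K$ is the convex cone $\Lambda=\{\alpha:\ell_\alpha^-\in L^2\}$. Admissible points belong to $\Lambda$, because $g_\alpha^2\le f^2+2g_\alpha|\ell_\alpha|$.

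For $\alpha,\alpha'\in\Lambda$, monotone convergence of the difference quotients gives
$$\lim_{t\downarrow0}\frac{K(\alpha+t(\alpha'-\alpha))-K(\alpha)}t=-\int g_\alpha(\ell_{\alpha'}-\ell_\alpha)\le K(\alpha')-K(\alpha). \tag{2}$$
The limit is $-\infty$ unless the integrand is integrable. From $(u^+-v^+)^2\le(u^+-v^+)(u-v)$ we also get
$$\|g^\beta-g^{\beta'}\|_2^2\le-(\beta-\beta')\cdot(M(\beta)-M(\beta')),\qquad\beta,\beta'\in B. \tag{3}$$

**Lemma 3.1.** *If $\operatorname{int}C=\emptyset$, then $\Lambda\subset\{v\cdot\beta=0\}$ for some $v\ne0$. Otherwise $\Lambda\subset\mathbb R\times C$, every point of $\mathbb R\times\operatorname{int}C$ is admissible, and $\operatorname{int}C\subset B\subset C$.*

PROOF. Suppose that $(a,\beta')\in\Lambda$ for all $\beta'$ near $\beta$. Taking the minimum of finitely many functions $\ell_{a,\beta'}$ shows that $(\ell_{a,\beta}-2\varepsilon|\varphi|)^-\in L^2$ for some $\varepsilon>0$. By (A), $(t+\varepsilon|\varphi|)^-\in L^2$ for every real $t$. Hence $(\ell_{a',\beta}-\varepsilon|\varphi|)^-\in L^2$ for every $a'$.

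The choice $a'=0$ gives $\beta\in\operatorname{int}C$. For any $a'$, the function $g_{a',\beta}+\varepsilon|\varphi|$ is square integrable on $\{g_{a',\beta}>0\}$. With (A), this makes $(a',\beta)$ admissible.

If $\operatorname{int}C=\emptyset$, it follows that $\Lambda$ has empty interior. It therefore lies in a hyperplane, which contains $(1,0)$.

Otherwise the argument applies with $a=0$ to every $\beta\in\operatorname{int}C$. For such $\beta$, the integral $\int g_{a,\beta}$ decreases continuously from $\infty$ to $0$ as $a$ increases, so $\beta\in B$. Finally, if $(a,\beta)\in\Lambda$ and $\gamma\in\operatorname{int}C$, then $(a,\beta)+(-a,t\gamma)\in\Lambda$ for $t>0$. Thus $\beta\in C$. ∎

**Proposition 3.2.**

1. *Let $d\in D$. Then $Q_d$ has a minimizer, and for every minimizer $\alpha$ the function $g_\alpha$ is the projection of $f$ on the closure of $S(d)$. The projection on $S(d)$ exists if and only if (1) has a solution.*
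2. *If $\operatorname{int}C=\emptyset$, the set $M(B)$ of values $d$ for which (1) has a solution is null.*
3. *Let $\operatorname{int}C\ne\emptyset$ and $d\in\mathbb R^n$. The minimizers of $Q_d$ are the points $(a(Py),Py)$ with $T(y)=d$, and $y-Py$ is determined by $d$. For $d\in D$, the projection fails to exist if and only if $d\in T(Y\setminus C)$.*

PROOF. 1. Let $\Delta(c,d')$ be the infimum of $\frac12\|g-f\|_2^2$ over $g\ge0$ with mass $c$ and moments $d'$. It is convex and finite near $(1,d)$, so it has a subgradient $-\alpha$ there. Test the subgradient inequality with $g=g_\alpha1_{\mathcal X_R}$ and let $R\to\infty$. This gives $\Delta(1,d)\le\frac12\|f\|_2^2-Q_d(\alpha)$.

For $\alpha'\in\Lambda$ and $g\in S(d)$, expanding the squares gives
$$\tfrac12\|g-f\|_2^2=\tfrac12\|f\|_2^2-Q_d(\alpha')+\tfrac12\|g-g_{\alpha'}\|_2^2+\int g(f-\ell_{\alpha'})^-.$$
So $\alpha$ minimizes $Q_d$, and every minimizing sequence in $S(d)$ converges to $g_{\alpha'}$ for each minimizer $\alpha'$. By (2), a solution of (1) is a minimizer. The assertions follow.

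2. By (3) and Lemma 3.1, each line parallel to $v$ meets $M(B)$ at most once.

3. Let $\alpha$ be a minimizer. For $\alpha'\in\mathbb R\times\operatorname{int}C$, the integrand in (2) is integrable and
$$\int g_\alpha(\ell_{\alpha'}-\ell_\alpha)\le a'-a+(\beta'-\beta)\cdot d.$$
Hence $\alpha$ is admissible, $\int g_\alpha=1$ and $M(\beta)-d\in N_C(\beta)$. Take $y=\beta+M(\beta)-d$. The converse follows from (2).

If $T(y)=T(y')$, then (3) and the monotonicity of $N_C$ give $g^{Py}=g^{Py'}$, so $y-Py=y'-Py'$. Finally, $g^{Py}\in S(d)$ exactly when $y=Py$. ∎

### 3.2 The volume of the set without a projection

In this subsection $\operatorname{int}C\ne\emptyset$. The area formula does not apply to $T$ directly. For $y\notin C$, the multiplier lies on the boundary of the domain of $K$, where no Lipschitz bound on $M$ is available. In particular, we must show that $T$ maps null sets to null sets.

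We use three classical facts [10, Chapter 2]. For a finite convex function $u$ on $\mathbb R^q$:

- $\mu_u(E)=|\partial u(E)|$ is a Radon measure;
- $\mu_{u+v}\ge\mu_u$ for every finite convex $v$;
- locally uniform convergence of convex functions implies vague convergence of these measures.

**Lemma 3.3.** *Let $\Gamma\subset\mathbb R^q$ be closed and convex with non-empty interior, and let $B'\subset\Gamma$ be Borel. Let $u_j$ be real functions on $B'\cup\operatorname{int}\Gamma$, with $u_1$ and all $u_{j+1}-u_j$ convex on $\operatorname{int}\Gamma$. Assume that*
$$\lim_{t\downarrow0}\frac{u_j(\beta+t(\gamma-\beta))-u_j(\beta)}t=\xi_j(\beta)\cdot(\gamma-\beta),\qquad\beta\in B',\ \gamma\in\operatorname{int}\Gamma, \tag{4}$$
*where the Borel maps $\xi_j$ converge uniformly on $B'$ to $\xi$. Put $F_j=\bigcup_{\beta\in B'}(\xi_j(\beta)+N_\Gamma(\beta))$, and define $F$ likewise from $\xi$. Then $|F\cap O|\le\liminf_j|F_j\cap O|$ for every open set $O$.*

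PROOF. By Vitali's covering theorem and Fatou's lemma, we may take $O$ to be a ball of radius $L$. Subtracting a linear function, we centre it at 0. Fix $0<\varepsilon<L/2$. Pass to a subsequence that realizes the lower limit and satisfies $|\xi_{j+1}-\xi_j|\le L_j:=\varepsilon2^{-j}$ on $B'$.

Put $w_0=u_1$, $L_0=L-\varepsilon$ and $w_j=u_{j+1}-u_j$ for $j\ge1$. Consider the Pasch–Hausdorff envelopes
$$v_j(x)=\inf_{\gamma\in\operatorname{int}\Gamma}\{w_j(\gamma)+L_j|x-\gamma|\},\qquad x\in\mathbb R^q.$$

Let $B''$ consist of the $\beta\in B'$ for which $\xi(\beta)+N_\Gamma(\beta)$ contains a point $z$ with $|z|\le L-2\varepsilon$. We may assume $B''\neq\emptyset$. For such $\beta$ and $z$, write $z=\sum_{j\ge0}\zeta_j$, where $\zeta_j=\xi_{j+1}(\beta)-\xi_j(\beta)$ for $j\ge1$ and $\zeta_0\in\xi_1(\beta)+N_\Gamma(\beta)$. Then $|\zeta_j|\le L_j$ for all $j\ge0$. By (4) and convexity,
$$w_j(\gamma)\ge w_j(\beta)+\zeta_j\cdot(\gamma-\beta),\qquad\gamma\in\operatorname{int}\Gamma.$$
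Therefore $v_j$ is finite, convex and $L_j$-Lipschitz, with $v_j(\beta)=w_j(\beta)$ and $\zeta_j\in\partial v_j(\beta)$.

The sums $\sigma_m=\sum_{j<m}(v_j-v_j(0))$ converge locally uniformly to a convex function $\sigma$, and $z\in\partial\sigma(\beta)$. Also $\sum_{j<m}v_j\le u_m$ on $\operatorname{int}\Gamma$, with equality on $B''$. By (4) and the Lipschitz bounds, $\partial\sigma_m(B'')\subset F_m\cap O$.

The measures $\mu_{\sigma_m}$ increase and converge vaguely to $\mu_\sigma$, so they converge on every measurable set. Hence
$$|F\cap\{|z|\le L-2\varepsilon\}|\le\mu_\sigma(B'')=\lim_m\mu_{\sigma_m}(B'')\le\lim_m|F_m\cap O|.$$
Let $\varepsilon\downarrow0$. ∎

We now define the Jacobian. For a set $A$ contained in some $\mathcal X_R$, let $\bar\varphi_A$ be the average of $\varphi$ on $A$. Put
$$H(A)=\int_A(\varphi-\bar\varphi_A)(\varphi-\bar\varphi_A)^\top,\qquad j(y,A)=\det\big(I-P'(y)+H(A)P'(y)\big),$$
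with $H(A)=0$ if $|A|=0$. The matrix $H(A)$ increases with $A$, since $v^\top H(A)v=\min_t\int_A(v\cdot\varphi-t)^2$.

The map $P$ is the 1-Lipschitz gradient of a convex function. So, for almost every $y$, the derivative $P'(y)$ is symmetric with eigenvalues $\lambda_i\in[0,1]$. In an orthonormal eigenbasis,
$$j(y,A)=\sum_{\mathcal I\subset\{1,\dots,n\}}\det H(A)_{\mathcal I\mathcal I}\prod_{i\in\mathcal I}\lambda_i\prod_{i\notin\mathcal I}(1-\lambda_i).$$
Thus $j$ is non-negative and increases with $A$. For almost every $y\in Y$ we may define
$$J(y)=\lim_{R\to\infty}j\big(y,\mathcal X_R\cap\{g^{Py}>0\}\big)\in[0,\infty].$$

**Theorem 3.4.** *Assume (A) and $\operatorname{int}C\ne\emptyset$, and let $f\in L^2$. Almost every $d$ has at most one preimage under $T$, and*
$$|T(E)|=\int_EJ(y)\,dy\qquad\text{for every Borel set }E\subset Y. \tag{5}$$
*In particular, the set of $d\in D$ for which $f$ has no projection on $S(d)$ has volume $\int_{T^{-1}(D)\setminus C}J$.*

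PROOF. *Step 1: reductions.* If $T(y)=d$, then $Py$ is a supergradient at $d$ of the concave function $d\mapsto\inf_{\mathbb R\times C}Q_d$. This supergradient is unique for almost every $d$, and it determines $y=Py+M(Py)-d$. Hence $E\mapsto|T(E)|$ is a σ-finite measure on $Y$.

Apply Egorov's theorem to the sum of this measure and Lebesgue measure. It then suffices to prove (5) inside sets $Y'=P^{-1}(B')$, where $B'\subset B$ is Borel and
$$\eta(R):=\sup_{\beta\in B'}\int_{|\varphi|>R}g^\beta|\varphi|\longrightarrow0.$$
For $\beta\in B'$, any $g$ with $0\le g\le g^\beta$ and $\int g\ge1-\delta$ satisfies
$$\Big|\int g\varphi-M(\beta)\Big|\le\omega(\delta):=\inf_R\,(R\delta+\eta(R)), \tag{6}$$
and $\omega(\delta)\to0$ as $\delta\downarrow0$.

*Step 2: lower bound.* For large $R$, let $a^R$ and $T^R$ be defined with $\mathcal X_R$ in place of $\mathcal X$, keeping the cone $C$. Both maps are Lipschitz. We differentiate them using Fubini's theorem and the almost everywhere rule $\nabla u^+=1_{u>0}\nabla u$.

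Let $A=\mathcal X_R\cap\{g_{a^R(Py),Py}>0\}$. The mass constraint gives $\nabla(a^R\circ P)=-P'\bar\varphi_A$. Hence $|\det DT^R(y)|=j(y,A)$ almost everywhere.

On $B'$ we have $a^R(\beta)\le a(\beta)$, so $A\supset\mathcal X_R\cap\{g^{Py}>0\}$. The mass added on $\mathcal X_R$ equals the mass removed outside it, so $|T^R-T|\le2\eta(R)$ on $Y'$.

Let $E\subset Y'$ be compact. The sets $T^R(E)$ lie in shrinking neighbourhoods of the compact set $T(E)$. As in Step 1, almost every point has at most one preimage under $T^R$. The area formula gives
$$|T(E)|\ge\limsup_R|T^R(E)|\ge\int_EJ.$$
By inner regularity, the inequality $|T(E)|\ge\int_EJ$ holds for all Borel $E\subset Y'$.

*Step 3: upper bound with variable mass.* Let $O$ be an open ball and $O'$ a smaller concentric open ball. Put $E_O=Y'\cap T^{-1}(O)$. Choose $\delta\in(0,1)$ with $\omega(\delta)$ less than the difference of the radii. On $\mathcal E=\{(a,y):y\in Y',\ a\ge a(Py)\}$, consider the Lipschitz map
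$$\Psi_R(a,y)=\Big(\int_{\mathcal X_R}g_{a,Py},\ \int_{\mathcal X_R}g_{a,Py}\,\varphi-(y-Py)\Big).$$
Put $A=\mathcal X_R\cap\{g_{a,Py}>0\}$. Taking a Schur complement gives $|\det D\Psi_R|=|A|\,j(y,A)$, and $j(y,A)\le J(y)$ on $\mathcal E$.

If $\Psi_R(a,y)\in(1-\delta,1)\times O'$, then $y\in E_O$ by (6). The first component of $\Psi_R$ has derivative $-|A|$ in $a$. Integrating first in $a$, we obtain
$$\big|\Psi_R(\mathcal E)\cap((1-\delta,1)\times O')\big|\le\delta\int_{E_O}J.$$

Apply Lemma 3.3 on $\mathbb R\times C$, to the functions $\frac12\int_{\mathcal X_R}g_\alpha^2$ with $R=1,2,\dots$ and to the set $\{(a,\beta):\beta\in B',\ a\ge a(\beta)\}$. The gradients converge uniformly there, and the sets $F_R$ of the lemma are $-\Psi_R(\mathcal E)$. By Fubini's theorem, the conclusion reads
$$\frac1\delta\int_{1-\delta}^1|T_c(Y')\cap O'|\,dc\le\int_{E_O}J. \tag{7}$$

*Step 4: passage to mass 1.* For $0<c<1$ and $\beta\in B$, put $u_c(\beta)=\min_a\{K(a,\beta)+ca\}$. The minimum is attained at $a_c(\beta)$, and $u_c$ is convex on $\operatorname{int}C$. As a function of $c$, it is concave with supergradient $a_c(\beta)$. Thus
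$$u_{c'}-u_c=\int_c^{c'}a_t\,dt,\qquad c<c'.$$
Each $a_t$ is convex on $\operatorname{int}C$, because its epigraph is given by the convex condition $\int g_{a,\beta}\le t$. So $u_{c'}-u_c$ is convex.

For $\beta\in B'$ and $\gamma\in\operatorname{int}C$, we have
$$-M_c(\beta)\cdot(\gamma-\beta)\le u_c(\gamma)-u_c(\beta)\le K(a_c(\beta),\gamma)-K(a_c(\beta),\beta).$$
With (2), this gives (4) for $\xi_c=-M_c$. By (6), $M_c\to M$ uniformly on $B'$ as $c\uparrow1$. Lemma 3.3 applies along every sequence $c_j\uparrow1$, and (7) yields
$$|T(Y')\cap O'|\le\liminf_{c\uparrow1}|T_c(Y')\cap O'|\le\int_{E_O}J.$$

Letting $O'$ increase to $O$ gives $|T(E_O)|\le\int_{E_O}J$. On $E_O$, the finite measure $|T(\cdot)|$ dominates $J\,dy$ by Step 2 and has no greater total mass. The two measures therefore coincide. This proves (5), and Proposition 3.2 gives the last assertion. ∎

### 3.3 Existence for a kernel estimate

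Let $X_1,\dots,X_N$ be independent with density $p$ on $\mathcal X$. Let $\hat f$ be the restriction to $\mathcal X$ of $N^{-1}\sum_i k_h(\cdot-X_i)$, where $k_h=h^{-s}k(\cdot/h)$. We assume:

**(K1)** The map $\varphi$ is bounded on bounded sets, and $p\in S(d)$. There is a connected open set $U\subset\mathcal X$ on which $p$ is positive and $C^1$, and on which $1,f_1,\dots,f_n$ are linearly independent.

**(K2)** The kernel $k$ is Lipschitz, compactly supported and of integral 1. It may take negative values. The bandwidth satisfies $h\to0$ and $Nh^{\max(s,2)}/\log N\to\infty$.

Perturbing $p$ on a compact subset of $U$ shows that $d\in D$. Let $\pi_N$ be the probability that $\hat f$ has no projection on $S(d)$, and put
$$Z_N=\sqrt N\Big(\int\hat f\varphi-d\Big).$$

The next lemma converts volumes into probabilities. Its proof averages over small deformations of the sample, an idea taken from the superstructure method of [11].

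**Lemma 3.5.** *Assume (K1) and (K2). There are a compact set $V'\subset U$ and a constant $\kappa$ with the following property. If the jointly measurable random sets $F_N\subset\mathbb R^n$ are unchanged when the sample points in $V'$ are moved within $V'$, then*
$$\mathbb P(Z_N\in F_N)^2\le\kappa\,\mathbb E\min(1,|F_N|)+o(1).$$

PROOF. The vectors $-\int\varphi\operatorname{div}(pw)$, for $w\in C_c^\infty(U;\mathbb R^s)$, span $\mathbb R^n$. Indeed, if $v$ is orthogonal to them all, then $v\cdot\varphi$ is almost everywhere constant on $U$, so $v=0$. Choose $W=(w_1,\dots,w_n)$ for which these vectors form an invertible matrix $G$. Let $V'$ be the support of $W$.

For $|\theta|<1$ and large $N$, the map $\Phi_\theta(x)=x+N^{-1/2}W(x)\theta$ is a diffeomorphism that preserves $V'$. Let $Z_N(\theta)$ be computed from the sample $(\Phi_\theta(X_i))$. The density $p_\theta$ of $\Phi_\theta(X_1)$ satisfies $p/p_\theta=1+O(N^{-1/2})$ uniformly, so $(\int p^2/p_\theta)^N$ is bounded. The Cauchy–Schwarz inequality gives
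$$\mathbb P(Z_N\in F_N)^2\le\kappa_1\,\mathbb P(Z_N(\theta)\in F_N). \tag{8}$$

The map $\varphi_h(x)=\int k_h(x'-x)\varphi(x')\,dx'$ is $C^1$, with derivative $O(1/h)$ on $V'$. Moreover,
$$DZ_N(\theta)=\frac1N\sum_iD\varphi_h(\Phi_\theta(X_i))\,W(X_i).$$
The entries of this matrix have variance $O(1/(Nh^2))$. Its mean is $\int D\varphi_h\,[(pW/\det D\Phi_\theta)\circ\Phi_\theta^{-1}]$. The bracket tends to $pW$ in $C^1$, and $\varphi_h\to\varphi$ in $L^1(V')$. Integration by parts shows that the mean tends to $G$, uniformly in $\theta$. Thus $r_N=\int_{|\theta|<1}\|DZ_N(\theta)-G\|\,d\theta$ satisfies $\mathbb Er_N\to0$.

A $C^1$ map $u$ on the unit ball is $\lambda$-Lipschitz outside a set of measure at most $c_n\|Du\|_1/\lambda$. This follows from the pointwise maximal function inequality [12] and the weak $(1,1)$ bound. Apply it to $Z_N(\theta)-G\theta$ with $\lambda=1/(2\|G^{-1}\|)$. Outside the exceptional set, $Z_N(\cdot)$ has a Lipschitz inverse with constant $2\|G^{-1}\|$. Therefore
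$$|\{|\theta|<1:Z_N(\theta)\in F_N\}|\le\kappa_2\big(\min(1,|F_N|)+r_N\big).$$
Integrating (8) over $\theta$ finishes the proof. ∎

Put $\Lambda_0=\{\alpha:\int\ell_\alpha^-|\varphi|<\infty\}$. When $\Omega=\{p>0\}$ is bounded, define
$$e_\alpha=-\ell_\alpha\ \text{ on }\Omega,\qquad e_\alpha=\ell_\alpha^-\ \text{ on }\mathcal X\setminus\Omega.$$
Let $B_\infty$ be the set of $\beta$ for which some $(a,\beta)\in\Lambda_0$ has $\int e_{a,\beta}=0$. This value $a=a_\infty(\beta)$ is unique. On $Y_\infty=P^{-1}(B_\infty)$, set
$$\tau(y)=y-Py-\int e_{a_\infty(Py),Py}\,\varphi .$$

Call $\beta\in B_\infty$ *critical* if $\beta\ne0$ and $(a,\beta)\notin\Lambda_0$ for every $a<a_\infty(\beta)$. Define the cones
$$F=\tau(Y_\infty\setminus C),\qquad F_0=\tau(\{y\in Y_\infty\setminus C:Py\text{ is not critical}\}).$$

**Theorem 3.6.** *Assume (A), (K1) and (K2).*

*(a) If $\operatorname{int}C=\emptyset$, then $\pi_N\to1$.*

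*(b) If $\operatorname{int}C\ne\emptyset$ and the set $\{y\notin C:(a,Py)\in\Lambda_0\text{ for some }a\}$ is null, then $\pi_N\to0$.*

*(c) Let $\operatorname{int}C\ne\emptyset$. Assume that $\overline\Omega$ is a compact subset of $\operatorname{int}\mathcal X$ with $|\overline\Omega\setminus\Omega|=0$. Assume also that*
$$\sqrt N\int\hat f^-\to0\ \text{ in probability},\qquad\sqrt N\int(k_h*p-p)\varphi\to b\in\mathbb R^n.$$
*Let $Z$ be Gaussian with mean $b$ and covariance $\operatorname{Cov}\varphi(X_1)$. Then*
$$\mathbb P(Z\in F_0)\le\liminf\pi_N\le\limsup\pi_N\le\mathbb P(Z\in F).$$
*If $\{y:Py\text{ is critical}\}$ is null, then $\pi_N\to\mathbb P(Z\in F)$.*

PROOF. *Step 1: the sample points in $V'$ act as a translation of $d$.* Take a compact neighbourhood $V\subset U$ of $V'$ on which $1,f_1,\dots,f_n$ are independent. We have
$$\mathbb E\|\hat f-p\|_2^2\le\|k\|_2^2/(Nh^s)+\|k_h*p-p\|_2^2\to0.$$
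Bernstein's inequality on a grid of polynomial size also gives $\sup_V|\hat f-p|\to0$ in probability.

Let $\alpha$ minimize $Q_d$ for $f=\hat f$. Since $p\in S(d)$, Proposition 3.2 gives $\|g_\alpha-p\|_2\le\|\hat f-p\|_2$. Now $\ell_\alpha=\hat f-g_\alpha$ wherever $g_\alpha>0$, so $\ell_\alpha\to0$ in measure on $V$. By independence, $\alpha\to0$ in probability. Hence, with probability tending to 1, $\ell_\alpha\le\min(p,\hat f)$ on $V$.

Define
$$\psi_N=\sqrt N\,(p1_V+\hat f1_{\mathcal X\setminus V}),\qquad c_N=\sqrt N\Big(1-\int_V(\hat f-p)\Big).$$
For small $h$, neither changes when sample points are moved within $V'$. Indeed, each such point contributes exactly $1/N$ to $\int_V\hat f$ and nothing outside $V$. Also $c_N>0$ with probability tending to 1.

On these events,
$$(\psi_N-\ell_{\sqrt N\alpha})^+=\sqrt N\,\big(g_\alpha-(\hat f-p)1_V\big). \tag{9}$$
Let $B_N,M_N,Y_N,T_N$ be the objects of Section 2.2 for the function $\psi_N$ and the mass $c_N$. Random sets built from them are taken to be empty if $c_N\le0$.

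*Step 2: parts (a) and (b).* In case (a), suppose the projection exists. Then (9) gives $Z_N\in\int\psi_N\varphi-M_N(B_N)$. This set is null by Proposition 3.2, so Lemma 3.5 proves (a).

If $\operatorname{int}C\ne\emptyset$, put
$$\tau_N=\int\psi_N\varphi-T_N,\qquad F_N=\tau_N(Y_N\setminus C).$$
By (9), the point $y$ associated with $\alpha$ satisfies $Z_N=\tau_N(\sqrt Ny)$. Part 3 of Proposition 3.2 then gives
$$\pi_N=\mathbb P(Z_N\in F_N)+o(1). \tag{10}$$
Since $\psi_N$ is bounded and compactly supported, its admissible set is $\Lambda_0$. In case (b), $Y_N\setminus C$ is therefore null. Theorem 3.4 gives $|F_N|=0$, and Lemma 3.5 proves (b).

*Step 3: the limit problem in (c).* For the function $t1_\Omega$ and the mass $t|\Omega|$, we have $g_\alpha=t1_\Omega+e_\alpha$ whenever $\ell_\alpha<t$ on $\Omega$. Taking $t$ large in Proposition 3.2 and Theorem 3.4 yields two facts.

- The function $Q_\infty(\alpha)=\frac12\int e_\alpha^2-\beta\cdot z$ is strongly convex and lower semicontinuous. Its minimizer is $(a_\infty(Py),Py)$ for some $y$ with $\tau(y)=z$.
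- We have $|\tau(E)|=\int_EJ_\infty$, where $J_\infty$ is defined like $J$ from the set $A_\infty=\Omega\cup\{\ell_{a_\infty(Py),Py}<0\}$.

For large $N$ we have $\int\hat f=1$, so $c_N=\int\psi_N$. Put $e^N_\alpha=\max(-\ell_\alpha,-\psi_N)$. The mass equation becomes $\int e^N_\alpha=0$, and $\tau_N$ is given by the formula for $\tau$ with $e^N$ in place of $e$.

Every subsequence has a further subsequence along which, almost surely, $\|\hat f-p\|_2\to0$ and $\int\psi_N^-\to0$. Fix such a realization. Then $\psi_N\to\infty$ in measure on $\Omega$, and $\psi_N$ vanishes outside shrinking neighbourhoods of $\overline\Omega$. The difference $e^N_\alpha-e_\alpha$ is supported in a fixed compact set and bounded by $|\ell_\alpha|+\psi_N^-$. Hence
$$\int|e^N_\alpha-e_\alpha|(1+|\varphi|)\to0\quad\text{locally uniformly in }\alpha. \tag{11}$$
We claim that, for every ball $O$,
$$|(F_N\setminus F)\cap O|\to0,\qquad|(F_0\setminus F_N)\cap O|\to0. \tag{12}$$

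*Step 4: first limit in (12).* Let $z$ belong to infinitely many $F_N$. For these $N$, the dual objective for $\psi_N$, with moments $\int\psi_N\varphi-z$, has a minimizer in $\mathbb R\times\partial C$. Up to a constant, this convex objective differs from $Q_\infty$ by
$$-\int_0^1\!\int(e^N_{t\alpha}-e_{t\alpha})\,\ell_\alpha\,dx\,dt.$$
By (11), the difference tends to 0 locally uniformly. The minimizers therefore converge to that of $Q_\infty$, and $z\in F\cup\tau(Y_\infty\cap\partial C)$. The second set is null by Step 3. Dominated convergence gives the first limit.

*Step 5: second limit in (12).* Let $y\in Y_\infty\setminus C$, with $\beta=Py$ not critical. For large $N$, the equation $\int e^N_{a,\beta}=0$ has a root $a_N$, with $(a_N,\beta)\in\Lambda_0$ and $a_N\to a_\infty(\beta)$. There are two cases.

- If $\beta\ne0$, this follows from (11), since $\int e_{a,\beta}$ is finite, continuous and strictly decreasing for $a$ near $a_\infty(\beta)$.
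- If $\beta=0$, it follows from $\int e^N_{0,0}\ge0$ and $\int e^N_{a,0}\to-a|\Omega|$ for $a>0$.

Thus $\tau_N(y)\to\tau(y)$. For each $R$, the part of $A_\infty\cap\mathcal X_R$ outside $\{\psi_N>\ell_{a_N,\beta}\}$ has measure tending to 0. By the monotonicity of $j$, the Jacobians of Theorem 3.4 satisfy $\liminf J_N(y)\ge J_\infty(y)$ for almost every such $y$.

By the theorems of Egorov and Lusin, these points $y$ are exhausted, up to a null set, by compact sets $E$ on which $\tau$ is continuous and $\tau_N\to\tau$ uniformly. Theorem 3.4 and Fatou's lemma give
$$\liminf|\tau_N(E)|\ge\int_EJ_\infty=|\tau(E)|.$$
The sets $\tau_N(E)$ lie in shrinking neighbourhoods of the compact set $\tau(E)$. Hence $|\tau(E)\setminus\tau_N(E)|\to0$. By Step 3, the sets $\tau(E)$ exhaust $F_0$ up to a null set. This proves (12), which therefore holds in probability along the full sequence.

*Step 6: conclusion.* The maps $\varphi_h$ are uniformly bounded on $\Omega$ and converge to $\varphi$ in $L^2(p)$. The central limit theorem gives $Z_N\to Z$ in law. By tightness, (10), (12) and Lemma 3.5,
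$$\mathbb P(Z_N\in F_0)-o(1)\le\pi_N\le\mathbb P(Z_N\in F)+o(1).$$

For every measurable set $F'$, we have $\mathbb P(Z_N\in F')\to\mathbb P(Z\in F')$. To see this, intersect $F'$ with a large cube and approximate it in measure by a finite union of cubes. Lemma 3.5 controls the error for $Z_N$, and $Z$ has a bounded density.

This gives the stated bounds. If the critical points have a null preimage under $P$, then $|F\setminus F_0|=0$ by Step 3, and the bounds coincide. ∎

## 4. APPLICATIONS

### 4.1 Application to moment and quantile constraints

Let $\mathcal X=\mathbb R^s$. Let $\varphi$ consist of all monomials of degrees $1,\dots,m$, together with finitely many bounded functions, such as the indicators that define quantiles. Under (K1) and (K2),
$$\pi_N\to1\ \text{ if }m\text{ is odd},\qquad\pi_N\to0\ \text{ if }m\text{ is even}.$$

To prove this, let $q_i$ be the homogeneous polynomial part of degree $i$ in $\beta\cdot\varphi$. If $m$ is odd, $(\beta\cdot\varphi)^-\in L^2$ forces $q_m=0$. Then Theorem 3.6(a) applies.

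If $m$ is even, then $C=\{q_m\ge0\}$, and $P$ changes only the coefficients of degree $m$. For $\beta\in\partial C$, the form $q_m$ vanishes with its gradient at some unit vector $u$. Uniformly for $|x|\le1$,
$$\ell_{a,\beta}(ru+x)=r^{m-1}q_{m-1}(u)+O(|r|^{m-2}),\qquad r\to\pm\infty.$$
Since $m-1$ is odd, $(a,\beta)\in\Lambda_0$ forces $q_{m-1}(u)=0$. Once the degree $m$ coordinates of $y\notin C$ are fixed, this confines the others to a hyperplane. By Fubini's theorem, Theorem 3.6(b) applies.

### 4.2 Application to positive data

Let $\mathcal X=(0,\infty)$ and $\varphi=(x,\dots,x^m)$, so that $C=\{\beta_m\ge0\}$. If $m=1$, there are no critical points. Let $m\ge2$ and $\beta\in\partial C$. Then $(a,\beta)\in\Lambda_0$ for all $a$ if $\beta_{m-1}>0$, and for no $a$ if $\beta_{m-1}<0$. The critical points thus have a null preimage. Under the assumptions of Theorem 3.6(c), $\pi_N$ converges for every $m$.

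For explicit values, assume (K1), (K2) and $\Omega=(u,v)$ with $0<u\le v/2$. Take a non-negative symmetric kernel and $Nh^4\to0$. The hypotheses of part (c) then hold with $b=0$.

If only the mean is known, then $F=(-\infty,0)$ and $\pi_N\to\frac12$.

If the variance is also known, the boundary multipliers are $\beta=(t,0)$ with $t\ge0$. For them, $a_\infty=-tv/2$ and $e=t(v/2-x)1_{(0,v)}$. For $y_2<0$,
$$\tau(t,y_2)=\big(tv^3/12,\ tv^4/12+y_2\big).$$
Hence $F=\{z_1\ge0,\ z_2<vz_1\}$. The formula for a Gaussian quadrant gives
$$\pi_N\to\frac14+\frac{\arcsin\rho}{2\pi},\qquad\rho=\operatorname{Corr}\big(X_1,\ X_1(v-X_1)\big).$$

## 5. CONCLUSION

Under (A), the existence hypothesis of [1] can be quantified for any number of constraints. When $C$ has interior points, Theorem 3.4 gives the volume of the values at which it fails. Theorem 3.6 gives the asymptotic probability of failure for a kernel estimate.

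Some cases are not covered. Assumption (A) excludes quantile constraints alone on a support of infinite measure. Part (c) of Theorem 3.6 requires a compactly supported density, and it gives only two bounds when the critical multipliers have a preimage of positive measure.
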